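# 非单调增益和有向网络下分布式优化时延裕度的对数律

Claude

*Autonomous unpublished manuscript*

**摘要:** 本文研究固定强连通有向网络上分布式梯度控制器的时延裕度. 局部目标函数凸且可微, 最优解集非空有界, 对梯度不加任何界. 时延对所有链路相同并作用于相对状态, 增益趋于零且积分发散. 设增益至多上升 $K$ 倍. 本文证明: 当状态维数至少为 3 且 $K\to\infty$ 时, 时延裕度的精确阶为 $1/\log K$. 因此, 若不限制增益的上升, 时延裕度为零. 对于标量问题和次数有界的凸多项式, 本文给出与 $K$ 无关的正时延界.

**关键词:** 通信时延; 多智能体系统; 分布式优化; 非平衡有向网络; 时延裕度

# A logarithmic law for the delay margin of distributed optimization with non-monotone gain and directed network

**Abstract:** This paper determines how much delay the distributed gradient controller tolerates when no bound is placed on the gradients of the local costs. The network is a fixed strongly connected digraph, and a common time-varying delay acts on the relative states. The costs are convex and differentiable, the optimal set is nonempty and bounded, and the gain vanishes and has infinite integral. Let $K$ be the largest factor by which the gain can rise. We prove that, on every such network and in every dimension at least three, the delay margin has exact order $1/\log K$ as $K\to\infty$. In particular, it is zero when the rise is unrestricted: every sufficiently small constant delay makes the agents diverge for some strongly convex costs and some smooth gain of order $1/t$. This disproves a convergence theorem of Yang, Pan, Zhang and Chen as stated. For scalar problems and for convex polynomials of bounded degree, we give positive delay bounds that do not depend on $K$.

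**Key words:** communication delay; multi-agent systems; distributed optimization; unbalanced directed network; delay margin

## 1 Introduction

In distributed optimization, a group of agents minimizes a sum of private convex costs by exchanging information with neighbors. The basic controller adds a consensus term to a local gradient multiplied by a vanishing gain $\alpha(t)$ [2]. Continuous-time versions and constant-gain alternatives are studied in [3–5].

Relative states are usually measured or received with a delay. On a fixed undirected network, the consensus term alone tolerates a positive amount of such delay, whether constant [6] or time-varying [7]. For optimization, Doan et al. [8] obtained convergence rates under a uniform communication delay and bounded gradients. Wu et al. [9] proved delay-independent convergence to approximate solutions for smooth costs.

Other work weakens the hypotheses in the absence of delay. Wang and Ren [10] showed that, with bounded subgradients, the step size need only vanish and have an infinite sum. Lin et al. [4] and Attouch and Czarnecki [11] treated flows with unbounded gradients. Known divergence examples for the discrete-time method use nonconvex local costs [12].

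Yang et al. [1] combined all of these features. They proposed a controller for unbalanced digraphs with time-varying delay, imposed no gradient bound, and asked only that $\alpha\to0$ and $\int\alpha=\infty$. Such gains may jump, oscillate or restart, as schedules used in machine learning do [13]. The underlying question is whether the conditions that suffice without delay still suffice under a small delay and, if they do not, what should replace them.

Two difficulties arise. Firstly, without a growth bound the gradient term is not a small perturbation, however small the gain is. Secondly, an energy estimate that differentiates the cost along the solution has to divide by the gain, and so loses a power of the factor by which the gain rises.

This paper answers the question for the controller of [1] on fixed strongly connected digraphs, for differentiable convex costs whose sum has a nonempty bounded set of minimizers. Let $d^*(K)$ be the delay margin over all such costs and all gains that also satisfy $\alpha(t)\le K\alpha(s)$ for $s\le t$. Let $\Delta$ and $\bar\Delta$ be the largest degree and the weighted mean degree. In dimension $n\ge3$ and for all large $K$,

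$$\frac{1}{400\,\Delta\log(2+K)}\le d^*(K)\le\frac{20800}{\bar\Delta\log K}.\tag{1}$$

The contributions are as follows. Firstly, the lower bound holds in every dimension, for every $K\ge1$ and for arbitrary measurable delays. A rising gain therefore costs only a logarithm. Secondly, the upper bound holds on every network and is obtained with a constant delay. Hence Theorem 1 of [1] fails for $n\ge3$ under any positive delay bound. Thirdly, the restriction on the rise can be dropped for scalar problems and for convex polynomials. For polynomials the delay bound depends only on $\Delta$ and the polynomial degree. To our knowledge, neither side of (1) was known. The numerical constants are not optimized.

Several ideas come from the theory of gradient flows. The lower bound adapts the weighted energy estimate of Brézis [14]. Logarithmic path-length bounds appear, for quadratic costs, in Gupta et al. [15]. The polynomial case adapts Bruck's argument for even functions [16]. That convex flows and projections can rotate a vector with little loss of norm underlies the counterexamples of Baillon [17] and Hundal [18]. We combine such rotations with the delayed coupling to obtain a repeatable increase of norm in dimension three.

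Sec. 2 gives the setting and the auxiliary estimates. Sec. 3 states and proves the theorems. Sec. 4 contains examples, and Sec. 5 concludes.

## 2 Notations and Preliminaries

The Euclidean norm is $|\cdot|$, and $s_+=\max\{s,0\}$. The graph $G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, where $a_{ii}=0$ and $a_{ij}>0$ means that agent $i$ receives from agent $j$. Its Laplacian $L=[l_{ij}]$ acts by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. When $G$ is strongly connected, there is a unique positive vector $p$ with $p^{\mathrm T}L=0$ and $\sum_ip_i=1$. Put

$$\Delta=\max_il_{ii},\qquad\bar\Delta=\sum_ip_il_{ii}.$$

For stacked vectors $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, write

$$\langle x,y\rangle=\sum_ip_ix_i^{\mathrm T}y_i,\qquad\|x\|^2=\langle x,x\rangle,\qquad\bar x=\sum_ip_ix_i,\qquad\xi_i=x_i-\bar x.$$

The letters $C$ and $c$ denote positive constants that depend only on $G$.

The agents obey $\dot x_i=u_i$ and seek to minimize $f=\sum_if_i$, where $f_i:\mathbb R^n\to\mathbb R$ is known only to agent $i$. Let $X=\arg\min f$. A controller *solves the problem* if every solution satisfies $\xi(t)\to0$ and $\operatorname{dist}(x_i(t),X)\to0$ for all $i$.

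**Assumption 1** The delay $\tau$ is measurable and $0\le\tau(t)\le d$, where $d>0$.

**Assumption 2** The graph $G$ is strongly connected. It need not be balanced.

**Assumption 3** Each $f_i$ is convex and differentiable, and $X$ is nonempty and bounded.

**Assumption 4** The gain $\alpha\ge0$ is measurable and bounded, $\alpha(t)\to0$, and $\int_0^\infty\alpha=\infty$.

The *rise factor* of $\alpha$ is the least $K\in[1,\infty]$ such that $\alpha(t)\le K\alpha(s)$ for all $0\le s\le t$. Assumptions 1 and 2 are in force in the lemmas below.

**Lemma 1** For all $x$, we have $\langle x,Lx\rangle\ge\|Lx\|^2/(2\Delta)$, $\|Lx\|\le2\Delta\|x\|$ and $\|\xi\|\le C\|Lx\|$.

**Proof** The matrix $I-L/\Delta$ is stochastic and preserves $p$, so Jensen's inequality gives $\|x-Lx/\Delta\|\le\|x\|$. Squaring gives the first claim, and Cauchy–Schwarz gives the second. The third holds because the kernel of $L$ consists of the consensus vectors. ∎

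The next standard fact follows from the monotonicity of $\nabla g$. It also holds for stacked states in the norm $\|\cdot\|$.

**Lemma 2** [14] Let $g$ be convex and differentiable, and let $\beta(t)\ge0$. If $\dot x=v-\beta\nabla g(x)$ and $\dot y=\tilde v-\beta\nabla g(y)$, then for $t\ge t_0$,

$$|x(t)-y(t)|\le|x(t_0)-y(t_0)|+\int_{t_0}^t|v-\tilde v|.$$

The key estimate bounds the motion of one agent during a delay interval by the energy that its gradient term dissipates.

**Lemma 3** Let $g\ge0$ be convex and differentiable on $\mathbb R^n$, with $g(0)=0$. Let $\dot x=v-w$ on $[t-2d,t]$, where $w=\alpha\nabla g(x)$. Put

$$E=\int_{t-2d}^tw^{\mathrm T}x,\qquad U=\int_{t-2d}^t|v|.$$

Then

$$|x(t)-x(t')|^2\le16\Gamma E+24\Gamma^2U^2\qquad\text{for all }t'\in[t-d,t]\tag{2}$$

in each of the following cases:

(a) $\int_{t-d}^t\alpha\le K\int_{t-2d}^{t-d}\alpha$ with $K\ge1$, and $\Gamma=\log(2+K)$;

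(b) $g(-z/\sigma)\le g(z)$ for all $z$, where $\sigma>0$, and $\Gamma=1+\sigma$;

(c) $n=1$ and $\Gamma=1$;

(d) $\nabla g$ is $\Lambda$-Lipschitz, $\Lambda\int_{t-2d}^t\alpha\le1$, and $\Gamma=1$.

**Proof** Convexity gives $w^{\mathrm T}x\ge\alpha g(x)\ge0$.

(a) Let $s(r)=\int_{t-2d}^r\alpha$, $s_1=s(t-d)$ and $s_2=s(t)$, so that $s_2\le(1+K)s_1$. If $s_1=0$, then $w=0$ almost everywhere and (2) is clear. Assume $s_1>0$.

Let $y'=-\nabla g(y)$ with $y(0)=x(t-2d)$. Lemma 2 gives $|x(r)-y(s(r))|\le U$. By convexity,

$$g(y(s(r)))\le g(x(r))+U|y'(s(r))|.\tag{3}$$

Take the weight $m(s)=s^2/(s+s_1)$. It satisfies $0\le m'\le1$ and $m'^2/m\le4/(s+s_1)$, and $1/m\le2/s$ for $s\ge s_1$. Therefore

$$\int_0^{s_2}\frac{m'^2}{m}\,ds\le4\Gamma,\qquad\int_{s_1}^{s_2}\frac{ds}{m}\le2\Gamma.$$

Put $I=\int_0^{s_2}m|y'|^2ds$. Since $|y'|^2=-\frac d{ds}g(y)$, integration by parts, (3) and Cauchy–Schwarz give

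$$I\le\int_0^{s_2}m'g(y)\,ds\le E+U\int_0^{s_2}m'|y'|\,ds\le E+2U\sqrt{\Gamma I}.$$

Hence $I\le2E+4\Gamma U^2$. The length $\ell$ of $y$ on $[s_1,s_2]$ then satisfies

$$\ell^2\le2\Gamma I\le4\Gamma E+8\Gamma^2U^2.$$

Since $|x(t)-x(t')|\le\ell+2U$ and $\Gamma\ge1$, (2) follows.

(b) Let $z=x(t^*)$, where $t^*$ minimizes $g(x(\cdot))$ on $[t-d,t]$. Throughout this interval, $g(-z/\sigma)\le g(z)\le g(x)$. Convexity gives $w^{\mathrm T}(x-z)\ge0$ and $w^{\mathrm T}(x+z/\sigma)\ge0$. Thus

$$0\le w^{\mathrm T}(x-z)\le\Gamma w^{\mathrm T}x.\tag{4}$$

Let $D=\max_{[t-d,t]}|x-z|$. Integrating the derivative of $\frac12|x-z|^2$ forward or backward from $t^*$ gives $\frac12D^2\le UD+\Gamma E$. So $D^2\le4U^2+4\Gamma E$, and (2) follows from $|x(t)-x(t')|\le2D$.

(c) Let $z$ be the value of $x$ on $[t-d,t]$ with the smallest modulus. Then $z$ lies between $0$ and $x$ throughout the interval, so (4) holds with $\Gamma=1$. Conclude as in (b).

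(d) Cocoercivity [19] gives $|\nabla g(x)|^2\le\Lambda\nabla g(x)^{\mathrm T}x$. Hence $(\int|w|)^2\le\Lambda(\int\alpha)E\le E$, and $|x(t)-x(t')|^2\le2U^2+2E$. ∎

**Lemma 4** Let $\Gamma\ge1$ and $d\Delta\Gamma\le1/400$. Suppose that, for $t\ge t_0$,

$$\dot x=v-w,\qquad v=-Lx(t-\tau(t))+h,\qquad\bar h=0,\qquad w_i^{\mathrm T}x_i\ge0.$$

Suppose also that every triple $(x_i,v_i,w_i)$ satisfies (2) with $t'=t-\tau(t)$ for $t\ge t_0+2d$. Define

$$Q=\langle w,x\rangle+\frac{\|v\|^2}{16\Delta},\qquad H(t)=\frac1{4d}\int_{t-2d}^t(r-t+2d)Q(r)\,dr,\qquad V=\frac12\|x\|^2+H.$$

Then, for almost all $t\ge t_0+2d$,

$$\dot V\le-\frac12\langle w,x\rangle-\frac{\|Lx\|^2}{32\Delta}-\frac H{4d}+C\|h\|^2.\tag{5}$$

**Proof** Write $z=Lx(t-\tau(t))$ and $\delta=x(t)-x(t-\tau(t))$. Lemma 1 gives

$$\langle x,z\rangle\ge\frac{\|z\|^2}{2\Delta}-\|\delta\|\|z\|\ge\frac{\|z\|^2}{4\Delta}-\Delta\|\delta\|^2.$$

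It also gives $\|Lx\|\le\|z\|+2\Delta\|\delta\|$. Since $\bar h=0$,

$$\langle x,h\rangle=\langle\xi,h\rangle\le\frac{\|z\|^2}{16\Delta}+\Delta\|\delta\|^2+C\|h\|^2.$$

Using $\|v\|^2\le2\|z\|^2+2\|h\|^2$, we obtain

$$\frac d{dt}\frac{\|x\|^2}2\le-Q-\frac{\|z\|^2}{16\Delta}+2\Delta\|\delta\|^2+C\|h\|^2.\tag{6}$$

Let $\mathcal Q=\int_{t-2d}^tQ$. By (2), Cauchy–Schwarz and $48d\Delta\Gamma\le1$,

$$\|\delta\|^2\le16\Gamma\int_{t-2d}^t\langle w,x\rangle+48d\Gamma^2\int_{t-2d}^t\|v\|^2\le16\Gamma\mathcal Q.$$

Hence $3\Delta\|\delta\|^2\le\mathcal Q/(8d)$. Adding $\dot H=Q/2-\mathcal Q/(4d)$ to (6) gives

$$\dot V\le-\frac Q2-\frac{\|z\|^2}{16\Delta}-\Delta\|\delta\|^2-\frac{\mathcal Q}{8d}+C\|h\|^2.$$

Now (5) follows from $\|Lx\|^2\le2\|z\|^2+8\Delta^2\|\delta\|^2$ and $H\le\mathcal Q/2$. ∎

**Lemma 5** Let $d\Delta\le1/400$. If $\dot\xi=-L\xi(t-\tau(t))+h$ for $t\ge t_0$, with $\bar\xi=\bar h=0$, then

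$$\|\xi(t)\|\le Ce^{-c(t-t_0)}\sup_{[t_0-d,t_0]}\|\xi\|+C\sup_{[t_0,t]}\|h\|.$$

**Proof** On $[t_0,t_0+2d]$, use Gronwall's inequality. Afterwards, apply Lemma 4 with $w=0$ and $\Gamma=1$, for which (2) is trivial. Since $\|\xi\|\le C\|L\xi\|$ and $1/(4d)\ge100\Delta$, (5) gives $\dot V\le-cV+C\|h\|^2$. ∎

The last lemma provides a convex cost whose gradient flow turns a vector and barely shortens it. Identify $\mathbb R^2$ with $\mathbb C$, and let $\ell_\beta$ be the linear form $\ell_\beta(re^{\mathrm i\theta})=r\sin(\beta-\theta)$. For $m\ge2$, define

$$\psi_m(z)=\int_{-\pi/4}^{\pi/2}e^{-m\beta}\big(\ell_\beta(z)\big)_+^2\,d\beta.$$

This function is convex and positively homogeneous of degree two. Its gradient is $e^{m\pi/4}$-Lipschitz.

**Lemma 6** Let $r(s)e^{\mathrm i\theta(s)}$ be the gradient flow of $\psi_m$, with $r(0)>0$ and $\theta(0)\in[-\pi/4,3\pi/4]$. Then, uniformly in $s>0$ and in the initial point,

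$$e^{-5/m}\le\frac{r(s)}{r(0)}\le1,\qquad\theta(s)=\max\Big\{\theta(0),\min\Big\{\frac\pi2,\frac{\log s}m\Big\}\Big\}+O\Big(\frac{\log m}m\Big).$$

**Proof** In this sector, $\psi_m=r^2\eta(\theta)$ with

$$\eta(\theta)=e^{-m\theta}\int_0^{(\pi/2-\theta)_+}e^{-mv}\sin^2v\,dv.$$

The flow is $r'=-2r\eta(\theta)$, $\theta'=-\eta'(\theta)$. Points with $\theta\ge\pi/2$ do not move.

For $\theta\le\pi/2$, we have $m\eta\le-\eta'\le e^{-m\theta}/m$. The left inequality follows by differentiating the product. The right one follows from

$$-\eta'=e^{-m\theta}\int_0^{\pi/2-\theta}e^{-mv}\sin2v\,dv.$$

Thus $\theta$ is nondecreasing, stays at most $\pi/2$, and $0\ge(\log r)'\ge-2\theta'/m$. The total turn is at most $3\pi/4$, which proves the radial bound.

Moreover, $(e^{m\theta})'\le1$. While $\theta\le\pi/2-1/m$, restricting the integral in $\eta$ to $[0,1/m]$ gives $m\eta\ge e^{-m\theta}/(11m^2)$, and so $(e^{m\theta})'\ge1/(11m)$. Integrating these two inequalities gives the angular estimate. ∎

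## 3 Main results

We study the controller of [1]:

$$u_i(t)=-\sum_{j=1}^Na_{ij}\big(x_i(t-\tau(t))-x_j(t-\tau(t))\big)-\alpha(t)\frac{\nabla f_i(x_i(t))}{p_i}.\tag{7}$$

Solutions are locally absolutely continuous and start from continuous initial functions on $[-d,0]$. They exist by Carathéodory theory. They are unique and global by Lemma 2 and Gronwall's inequality. Since $p^{\mathrm T}L=0$,

$$\dot{\bar x}=-\alpha\sum_k\nabla f_k(x_k),\qquad\dot\xi_i=-(L\xi(t-\tau(t)))_i-\alpha\Big(\frac{\nabla f_i(x_i)}{p_i}-\sum_k\nabla f_k(x_k)\Big).\tag{8}$$

### 3.1 Convergence under the logarithmic condition

**Theorem 1** Let Assumptions 1–4 hold, and let $1\le K<\infty$. Suppose that $\alpha$ has rise factor at most $K$ or, more generally, that

$$\int_{t-d}^t\alpha\le K\int_{t-2d}^{t-d}\alpha\qquad\text{for all large }t.\tag{9}$$

If $d\Delta\log(2+K)\le1/400$, then (7) solves the problem.

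**Proof** Translate so that $0\in X$, and put

$$g_i(z)=\frac{f_i(z)-f_i(0)-\nabla f_i(0)^{\mathrm T}z}{p_i},\qquad w_i=\alpha\nabla g_i(x_i),\qquad h_i=-\alpha\frac{\nabla f_i(0)}{p_i}.$$

Then $g_i\ge0$, $g_i(0)=0$ and $\bar h=0$, and the closed loop has the form in Lemma 4. By Lemma 3(a), inequality (2) holds for large $t$ with $\Gamma=\log(2+K)$. So (5) holds for large $t$.

Firstly, we show that the solution is bounded. Let

$$\Phi(x)=\sum_ip_ig_i(x_i)+\|Lx\|^2.$$

This function is convex and nonnegative. At the consensus vector with value $z$ it equals $f(z)-f(0)$. Its zero set is therefore nonempty and bounded, and so $\Phi$ is coercive. Once $\alpha\le\min\{1/(16\Delta),1/(4d)\}$, (5) gives

$$\dot V\le-\alpha\Big(\frac12\Phi(x)+H-C_f\,\alpha\Big),$$

where $C_f$ depends on the graph and the costs. If $V$ is large, then $\|x\|$ or $H$ is large, and $\dot V\le0$. Hence $V$ and $x$ are bounded.

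Secondly, the gradients are bounded along the solution, so the input to the equation for $\xi$ in (8) tends to zero. Lemma 5 gives $\xi(t)\to0$.

Finally, differentiable convex functions have continuous gradients, so $\dot{\bar x}=-\alpha(\nabla f(\bar x)+o(1))$. For $W=\frac12\operatorname{dist}(\bar x,X)^2$, convexity gives

$$\dot W\le-\alpha\big(f(\bar x)-\min f-o(1)\big).$$

For each $\delta>0$ there is thus $c_\delta>0$ such that, for large $t$, $\dot W\le-c_\delta\alpha$ whenever $W\ge\delta$. Since $\int\alpha=\infty$, eventually $W\le\delta$. Hence $W\to0$. ∎

### 3.2 Divergence under small delays

**Theorem 2** Let $G$ satisfy Assumption 2, and let $n\ge3$. There is $\tau_0=\tau_0(G)>0$ such that, for every constant delay $\tau\in(0,\tau_0]$, there exist costs and a gain with the following properties.

1) Each $f_i$ is strongly convex, has a locally Lipschitz gradient, and is minimized at $0$.

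2) The gain is $\alpha(t)=b(t)/(t+t_0)$, where $t_0>0$ and $b$ is smooth, positive and periodic. Its rise factor is at most $\exp\big(20800/(\bar\Delta\tau)\big)$.

3) For a nonempty open set of initial functions, the solution of (7) satisfies $\limsup_{t\to\infty}t^{-1}\log|x_i(t)|>0$ for every $i$.

The mechanism is as follows. Three pulses of the gain make two groups of agents overtake each other along a circle. The delayed coupling acts on their outdated order and pushes them outward on average. A long interval of low gain then returns them to the starting direction. A third coordinate lets the same costs turn the agents in opposite directions at high and low gain.

It suffices to treat $n=3$, since further coordinates can be given a separate quadratic cost. Write points as $(z,y)\in\mathbb C\times\mathbb R$.

**The cut.** A uniformly random set $S$ of nodes gives

$$c_S=\sum_{i\in S,\,j\notin S}p_ia_{ij}$$

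the mean value $\bar\Delta/4$. Fix $S$ with $c_S\ge\bar\Delta/4$. Let $\nu=L1_S$, where $1_S$ is the indicator vector of $S$. Since $p^{\mathrm T}\nu=0$,

$$\sum_{i\in S}p_i\nu_i=c_S=-\sum_{i\notin S}p_i\nu_i.\tag{10}$$

Put

$$\kappa=\frac{200}{c_S\tau},\qquad\epsilon=e^{-\kappa}.$$

Until the end of the proof of Lemma 7, $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$, with constants that depend only on $G$.

**The costs.** Let $\psi^i=e^{\kappa\pi/2}\psi_{3\kappa}$ for $i\in S$, and $\psi^i=\psi_\kappa$ for $i\notin S$. Their gradients are $\epsilon^{-4}$-Lipschitz.

Let $Jz=\mathrm i\bar z$, where the bar in this formula denotes complex conjugation. Thus $J$ is the reflection $\theta\mapsto\pi/2-\theta$. Define

$$\chi(z,y)=\int_{-\pi/4}^{\pi/2}e^{-\kappa\beta}\Big(\ell_\beta(Jz)-\frac y\epsilon\Big)_+^2d\beta+(-y)_+^2.$$

This function is convex, and its gradient is $O(\epsilon^{-3})$-Lipschitz. Both $\chi$ and $\nabla\chi$ vanish where $y\ge\epsilon|z|$. With $p_S=\sum_{i\in S}p_i$, put

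$$\chi_i(z,y)=\frac{\chi(z,y)}{2p_S}\quad(i\in S),\qquad\chi_i(z,y)=\frac{\chi(z,-y)}{2(1-p_S)}\quad(i\notin S).$$

The average $\chi_*=\sum_ip_i\chi_i$ equals $\frac12(\chi(z,y)+\chi(z,-y))$. The function $\chi_*-y^2/2$ is convex and is even in $y$. Hence

$$\chi_*(z,0)=\psi_\kappa(Jz),\qquad\partial_y\chi_*(z,0)=0,\qquad y\,\partial_y\chi_*\ge y^2.\tag{11}$$

Finally, set

$$\phi_i(z,y)=\epsilon^{-9}\chi_i(z,y)+\psi^i(z)+\epsilon^7(|z|^2+y^2).$$

Each $\phi_i$ is strongly convex and positively homogeneous of degree two, with a globally Lipschitz gradient.

**The periodic gain.** Let $\omega$ be a smooth function supported in $[0,1]$, with $0\le\omega\le2$ and $\int\omega=1$. Put $t_1=2\tau+\epsilon$ and $T=t_1+\epsilon^{-14}$. Let $\gamma$ be the $T$-periodic function given on $[0,T]$ by

$$\gamma(t)=\epsilon^{21}+\sum_{k=0}^2\frac{e^{k\kappa\pi/2}}\epsilon\,\omega\Big(\frac{t-k\tau}\epsilon\Big).$$

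For small $\tau$, we have $\epsilon^{21}\le\gamma\le\epsilon^{-5}$. We first analyze the homogeneous system

$$\dot x_i=-(Lx(t-\tau))_i-\lambda\gamma(t)\nabla\phi_i(x_i),\qquad1\le\lambda\le\kappa,\tag{12}$$

where $\lambda$ is a constant. Let $\mathcal U(\rho)$ be the open set of continuous $\varphi$ on $[-\tau,0]$ such that

$$\max_{i,t}\big|\varphi_i(t)-(e^{\mathrm i\theta},0)\big|<\rho\qquad\text{for some }|\theta|<\kappa^{-1/2}.$$

**Lemma 7** For all sufficiently small $\tau$ and all $\lambda\in[1,\kappa]$, every solution of (12) that starts in $\mathcal U(\epsilon)$ is $O(1)$ on $[0,T]$. Its final segment $x(T+\cdot)$ belongs to $r\,\mathcal U(\epsilon/2)$ for some $r\in[e^{1/\kappa},2]$.

**Proof** *Step 1: a planar reference motion.* Let $\theta$ be the angle associated with the initial function, and put $z_i=e^{\mathrm i\theta}$ on $[-\tau,0]$. Extend $z$ continuously to $[0,t_1]$ by two rules:

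- on the three pulse intervals $[k\tau,k\tau+\epsilon]$, let $\dot z_i=-\lambda\gamma\nabla\psi^i(z_i)$;
- on the two intervals between them, let $\dot z=-Lz(t-\tau)$.

Pulse $k$ runs the gradient flow of $\psi^i$ for a time $\exp(k\kappa\pi/2+O(\log\kappa))$. By Lemma 6, it multiplies each radius by a factor in $[e^{-5/\kappa},1]$. It also advances each smaller angle to the following target, up to an error $O(\kappa^{-1}\log\kappa)$.

| Pulse | Target for $i\in S$ | Target for $i\notin S$ |
|---|---|---|
| $k=0$ | $\pi/6$ | $0$ |
| $k=1$ | $\pi/3$ | $\pi/2$ |
| $k=2$ | $\pi/2$ | $\pi/2$ |

On $[\epsilon,\tau]$ the delayed state is a consensus, so $z$ is constant. Its value there is

$$z(\epsilon)=1_N+(e^{\mathrm i\pi/6}-1)1_S+o(1).$$

After the second pulse, the radii are at least $1-10/\kappa$. During $[\tau+\epsilon,2\tau]$, agent $i$ is displaced by

$$-(\tau-\epsilon)(Lz(\epsilon))_i=-\tau\nu_i(e^{\mathrm i\pi/6}-1)+o(\tau).\tag{13}$$

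The component of $e^{\mathrm i\pi/6}-1$ along $e^{\mathrm i\pi/3}$ is $(\sqrt3-1)/2$. Its component along $e^{\mathrm i\pi/2}$ is $1/2$. By (10) and the convexity of the modulus, the displacement (13) increases $\sum_ip_i|z_i|$ by at least

$$\tau c_S\Big(\frac12-\frac{\sqrt3-1}2\Big)-o(\tau)\ge\frac{26}\kappa.$$

It changes the angles by $O(1/\kappa)$. After the third pulse, all angles are therefore $\pi/2+O(\kappa^{-1}\log\kappa)$, and

$$\sum_ip_i|z_i(t_1)|\ge(1+16/\kappa)(1-5/\kappa).$$

The spread of the angles reduces the modulus of the mean by only $O(\kappa^{-2}\log^2\kappa)$. Thus $z_*=\sum_ip_iz_i(t_1)$ satisfies

$$1+\frac{10}\kappa\le|z_*|\le1+O(\tau),\qquad\arg z_*=\frac\pi2+o(1).\tag{14}$$

*Step 2: the solution follows the reference.* Put $\hat x_i=(z_i,2\epsilon)$ for $i\in S$, and $\hat x_i=(z_i,-2\epsilon)$ otherwise. Since $|z_i|\le2$, we have $\nabla\chi_i(\hat x_i)=0$. Substituting $\hat x$ into (12) leaves a residual with four parts:

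- the coupling during the pulses, which has integral $O(\epsilon)$;
- the coupling in the coordinate $y$, which is $O(\epsilon)$;
- the term $\lambda\gamma\nabla\psi^i$ between the pulses, which is $O(\kappa\epsilon^{17})$;
- the term $2\lambda\gamma\epsilon^7\hat x_i$, which has integral $O(\kappa\epsilon^{7-\pi})$.

The norm of the residual thus has integral $O(\epsilon)$ on $[0,t_1]$. The initial discrepancy is also $O(\epsilon)$. Lemma 2 and Gronwall's inequality give $\|x-\hat x\|=O(\epsilon)$ on $[-\tau,t_1]$. In particular,

$$\bar x(t_1)=(z_*,0)+O(\epsilon).\tag{15}$$

*Step 3: the return.* On $[t_1,T]$ we have $\gamma=\epsilon^{21}$. As long as all $|x_i|\le\kappa$, the gradient term in (12) is $O(\kappa^2\epsilon^9)$. Lemma 5, with $d=\tau$, gives

$$\|\xi(t)\|\le Ce^{-c(t-t_1)}+C\kappa^2\epsilon^9.\tag{16}$$

The mean satisfies

$$\dot{\bar x}=-\lambda\epsilon^{12}\nabla\chi_*(\bar x)+O\big(\kappa\epsilon^9\|\xi\|+\kappa^2\epsilon^{17}\big).$$

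Over a time of at most $\epsilon^{-14}$, the error term has integral $O(\kappa\epsilon^9+\kappa^3\epsilon^4+\kappa^2\epsilon^3)=O(\epsilon^2)$. Let $\zeta$ be the gradient flow of $\chi_*$ with $\zeta(0)=\bar x(t_1)$. By Lemma 2,

$$\bar x(t)=\zeta\big(\lambda\epsilon^{12}(t-t_1)\big)+O(\epsilon^2).\tag{17}$$

Since $|\zeta|$ is nonincreasing, (16) and (17) give $x=O(1)$. So the bound $\kappa$ is never reached, and both estimates hold up to time $T$.

The total flow time is $s_*=\lambda\epsilon^{-2}\ge e^{2\kappa}$. By (15) and Lemma 2, $\zeta$ stays within $O(\epsilon)$ of the flow of $\chi_*$ that starts at $(z_*,0)$. By (11), the latter stays in the plane $y=0$ and is the gradient flow of $\psi_\kappa\circ J$. Lemma 6 and (14) show that it ends with angle $O(\kappa^{-1}\log\kappa)$ and radius between $(1+10/\kappa)e^{-5/\kappa}$ and $1+O(\tau)$.

Again by (11), the last coordinate of $\zeta(s)$ decays at least as fast as $e^{-s}$. Hence

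$$\zeta(s_*)=(re^{\mathrm i\theta'},0)+O(\epsilon^2),\qquad e^{1/\kappa}\le r\le2,\qquad\theta'=O(\kappa^{-1}\log\kappa).$$

On $[T-\tau,T]$, both $\xi$ and $\dot{\bar x}$ are $O(\epsilon^2)$. Together with (17), this places the final segment in $r\,\mathcal U(\epsilon/2)$. ∎

**Proof of Theorem 2** Fix $\tau$ for which Lemma 7 holds. For a large number $M$, put

$$\Theta(s)=\int_0^s\log(e+v)\,dv,\qquad f_i=p_i\Theta(\phi_i),\qquad\alpha(t)=\frac{\kappa T\,\gamma(t)}{2(t+MT)}.$$

The function $\Theta(s)-s$ is convex and nondecreasing for $s\ge0$, so property 1) holds. The rise factor of $\alpha$ is at most $\epsilon^{-26}=e^{26\kappa}$. Since $\kappa\le800/(\bar\Delta\tau)$, property 2) holds.

Take any initial function in $e^M\mathcal U(\epsilon)$. We prove by induction that there are numbers $R_k$ with

$$x(kT+\cdot)\in R_k\,\mathcal U(\epsilon),\qquad M+k/\kappa\le\log R_k\le M+k.\tag{18}$$

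Suppose that (18) holds for $k$. Then $\lambda_k=\kappa\log R_k/(M+k)$ lies in $[1,\kappa]$. On $[0,T]$, the function $\tilde x(t)=x(kT+t)/R_k$ solves (12) with $\lambda=\lambda_k$, except that $\nabla\phi_i(\tilde x_i)$ is replaced by

$$\frac{M+k}{M+k+t/T}\cdot\frac{\log\big(e+R_k^2\phi_i(\tilde x_i)\big)}{\log R_k^2}\,\nabla\phi_i(\tilde x_i).\tag{19}$$

As $M\to\infty$, (19) converges to $\nabla\phi_i(\tilde x_i)$ uniformly on bounded sets and uniformly in $k$ and $t$. Indeed, $\log R_k\ge M$, and $|\log(eR^{-2}+\phi_i)|\,|\nabla\phi_i|$ is bounded on bounded sets uniformly in $R\ge1$. The latter holds because $\phi_i$ is comparable to $|\cdot|^2$ and $\nabla\phi_i$ is Lipschitz and vanishes at $0$.

System (12) is globally Lipschitz, and $T$ is fixed. By Gronwall's inequality, we can choose $M$, independently of $k$ and of the initial function, so that each $\tilde x_i$ stays within $\epsilon/2$ of the corresponding solution of (12). Lemma 7 then gives (18) for $k+1$, with $R_{k+1}=rR_k$.

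It follows that $|x_i(kT)|\ge\frac12e^{k/\kappa}$ for all $i$ and $k$, which is property 3). ∎

Fix $G$ and $n$. For $K\in[1,\infty]$, let $d^*(K)$ be the supremum of the $d$ for which (7) solves the problem for all delays, costs and gains that satisfy Assumptions 1, 3 and 4 and have rise factor at most $K$. Set $d^*(K)=0$ if there is no such $d$.

**Corollary 1** Let $G$ satisfy Assumption 2, and let $n\ge3$. Then (1) holds for all $K\ge K_0(G)$, and $d^*(\infty)=0$.

**Proof** The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $\tau=20800/(\bar\Delta\log K)$. Finally, $d^*$ is nonincreasing in $K$. ∎

If all $l_{ii}$ are equal, then $\bar\Delta=\Delta$, and the two sides of (1) agree up to an absolute constant.

**Remark 1** On a strongly connected unbalanced digraph, the example of Theorem 2 satisfies Assumptions 1–5 of [1], and its gain is even square-integrable. For small $\tau$ it also satisfies the delay bound in Lemma 6 of [1]. So Theorem 1 of [1] does not hold as stated. Its proof relies on the matrix inequality (7) of that paper, which cannot hold because the last diagonal block $L^{\mathrm T}L$ is positive semidefinite.

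### 3.3 Costs for which the gain may rise arbitrarily

**Theorem 3** Let Assumptions 1–4 hold, with no restriction on the rise factor. Then (7) solves the problem in each of the following cases.

1) Either $n=1$ or every $\nabla f_i$ is globally Lipschitz, and $d\Delta\le1/400$.

2) For some $x^*\in X$ and $\sigma>0$, the functions

$$B_i(z)=f_i(x^*+z)-f_i(x^*)-\nabla f_i(x^*)^{\mathrm T}z$$

satisfy $B_i(-z/\sigma)\le B_i(z)$ for all $z$, and $d\Delta(1+\sigma)\le1/400$.

3) Every $f_i$ is a polynomial of degree at most $q$, and $d\Delta\le1/(2000q^2)$.

**Proof** The proof of Theorem 1 uses (9) only to obtain (2) for large $t$. In case 1), Lemma 3(c) or 3(d) gives (2). In case 2), translate $x^*$ to $0$ and use Lemma 3(b).

For case 3), fix $x^*\in X$ and $z$. The polynomial $s\mapsto B_i(sz)$ takes values in $[0,B_i(z)]$ on $[0,1]$. A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded outside that interval by $|T_q|$, where $T_q$ is the Chebyshev polynomial [20]. Since $1+2/q^2\le\cosh(2/q)$,

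$$B_i(-z/q^2)\le T_q(1+2/q^2)B_i(z)\le(\cosh2)B_i(z)\le4B_i(z).$$

Convexity and $B_i(0)=0$ give $B_i(-z/(4q^2))\le B_i(z)$. So case 2) applies with $\sigma=4q^2$, and $1+\sigma\le5q^2$. ∎

**Remark 2** The divergence in Theorem 2 needs three ingredients together, and removing any one of them restores convergence when $\tau$ is small. With a nonincreasing gain, Theorem 1 applies. With globally Lipschitz gradients, Theorem 3 applies, although the costs in the example grow only like $|x|^2\log|x|$. With $\tau\equiv0$, the hypothesis (2) of Lemma 4 is trivial, and the proof of Theorem 1 works for every gain in Assumption 4.

## 4 Examples and application

The following examples are analytical. In each of them, Assumptions 1–4 are understood to hold.

**Restarted gains.** Let $\alpha(t)=b(t)/(t+1)$, where $b$ is any measurable function with values in $[1,K]$. Restarts may occur at any times. Theorem 1 applies for $d\le1/(400\Delta\log(2+K))$. Raising $K$ from $10$ to $10^6$ reduces this bound by a factor of less than six.

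**Rate-limited gains.** Suppose that $\alpha$ is locally absolutely continuous and $\dot\alpha\le\rho\alpha$ with $\rho>0$. Its rise factor may be infinite, but (9) holds with $K=e^{\rho d}$. Theorem 1 then applies for all $d$ up to an absolute constant times $\min\{\Delta^{-1},(\rho\Delta)^{-1/2}\}$. Limiting the rate of increase of $\log\alpha$ therefore protects against the instability of Theorem 2.

**The eight-agent network of [1].** This network is strongly connected and unbalanced, with $\Delta=3$. Its costs are convex quadratics and quartics. By Theorem 3, there is a positive delay bound under which the agents converge to the optimum for every gain in Assumption 4. Our constants are too conservative to certify the delay of about $0.24$ simulated in [1]. On the same network with $n\ge3$, Theorem 2 shows that no positive bound works for all convex costs and all such gains.

## 5 Conclusion

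We have studied the delayed distributed gradient controller on fixed strongly connected digraphs, for differentiable convex costs with a nonempty bounded optimal set and no gradient bound. In dimension at least three, a vanishing gain with infinite integral does not guarantee any tolerance to delay. If the gain rises by at most a factor $K$, the worst-case margin has exact order $1/\log K$ for large $K$. Scalar problems and convex polynomials of bounded degree have a positive margin regardless of $K$. The margin for unrestricted gains in dimension two remains open, as do the best constants in (1).
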